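\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{\bf When can an experimental design escape both\\ priming bias and post-treatment bias?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measuring a moderator before treatment can prime the outcome, and measuring it afterward can distort the moderator. Existing methods bound the resulting bias for designs that ask the moderator question once. We study all designs, including those that ask repeatedly and adapt to the answers, and determine when one of them removes both biases. For any list of admissible response types, some design point identifies the treatment--moderator interaction if and only if two vertices are disconnected in each of an explicit family of graphs. In particular, asking twice suffices if the first question does not alter the second answer and no respondent suffers both distortions. A panel suffices if every respondent has some wave that is both harmless and accurate, even when that wave is unknown and differs across people. For both settings, we find the exact bias that no design can remove when the assumptions fail. When the graph criterion holds, we also find the exact asymptotic minimax variance over all designs and estimators.
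\end{abstract}

\section{Introduction}

Many survey experiments are run to learn for whom a treatment works. The moderators of greatest interest are often attitudes, such as racial resentment or a sense of economic security, and the usual way to learn an attitude is to ask about it.

The question can damage the experiment wherever it is placed. If it comes before treatment, it may change how respondents react, which causes \emph{priming bias} \citep{klar}. If it comes after treatment, the answer may reflect the treatment, which causes \emph{post-treatment bias} \citep{montgomery}. \citet{blackwell} formalize this dilemma. They derive bounds for the pre-test design, the post-test design, and a design that randomizes between the two, and none of their monotonicity and stability assumptions point identifies the interaction. They leave open how to optimize a design against both biases and what earlier survey waves can add. Behind both questions is a more basic one: is the dilemma a feature of these three designs, or of every design?

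In this paper, we answer that question. We allow the experimenter to ask about the moderator on any subset of $K$ occasions, chosen at random and in response to everything observed so far. The researcher's assumptions take the form of a list of response types. A type specifies which answers a respondent might give and which questions leave her outcome or her later answers unchanged. Types are unobserved and may be arbitrarily related to treatment effects.

Our main result, Theorem~\ref{thm:id}, is a necessary and sufficient condition on this list for some design to identify the interaction. When the condition holds, an explicit design and estimator recover the joint distribution of the true moderator and each unprimed potential outcome. When it fails, two populations with interactions of opposite sign produce identical data under every design. The condition does not require any occasion to be safe for everyone. There are therefore settings in which every placement of a single question is biased and the interaction is still point identified.

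We then obtain two exact optimality results. Theorem~\ref{thm:bias} gives the smallest worst-case bias that any design can achieve when identification fails in a single survey or in a panel. If the question is asked once, this bias is governed by the rarer of the two distortions. If it may be asked twice, the bias can be reduced to a term governed by their \emph{overlap} and by the effect of the first question on the second answer. Theorem~\ref{thm:var} gives the minimax variance over all designs for every identifiable list that is common to the two arms. In a panel, the optimal design stops asking after a randomly chosen number of changes in the respondent's answer.

Several recent studies address related problems. \citet{albertson} and \citet{sheagley} compare placements empirically and find small differences in the experiments they examine. \citet{nakamura} point identify effects among attentive respondents from three checks whose errors are conditionally independent. \citet{okubo} studies identification of panel conditioning with refreshment samples. We assume no independence among errors, and our target links an answer to an outcome that the question itself may alter.

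Our tools also have precedents. The two-question design is the four-group design of \citet{solomon} applied to the moderator, and its bias has the product form familiar from doubly robust estimation \citep{robins}. Types play the role of principal strata \citep{frangakis}. The link between identification and unbiased weighting is developed generally by \citet{harshaw}, and weights built from subset expansions appear in \citet{cortez}. Our panel estimator is a randomly sampled telescoping sum, as in \citet{rhee}. The minimax arguments follow the duality tradition of \citet{elfving} and \citet{donoho}; see \citet{armstrong} for efficiency bounds under adaptive treatment assignment. To our knowledge, the graph criterion and the exact bias and variance formulas are new.

Section~\ref{sec:example} illustrates the idea, and Section~\ref{sec:setup} defines the designs. Section~\ref{sec:main} states the results, Section~\ref{sec:numbers} gives numerical values, and Section~\ref{sec:end} concludes. Proofs are in the appendix.

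\section{Motivating Example}\label{sec:example}

\citet{horowitz} ask whether campaign appeals about land are more effective among Kenyans who feel that their land rights are insecure. Asking about land before the speech may change support for the candidate. Hearing the speech may change the answer to a later question about land. The original study randomized the placement of the question, and \citet{blackwell} show that its data do not determine the sign of the interaction from randomization alone.

Suppose instead that everyone were asked about land at the end of the survey, and a random subset were \emph{also} asked at the beginning. In this subset, we could compare subgroups twice, once using each answer. The difference estimates post-treatment bias, and we could use it to correct the estimate from the respondents who were not pre-tested.

The correction uses primed outcomes, so it may seem only to exchange one bias for the other. But a respondent who gives the same answer twice contributes nothing to the correction, however strongly she is primed. Priming matters only among those whose answers change. The rest of the paper determines how far such cancellation can be taken.

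\section{Experimental Designs and Causal Quantities of Interest}\label{sec:setup}

Let $[K]=\{1,\ldots,K\}$ index, in chronological order, the occasions on which the moderator can be measured. A binary treatment is delivered at a fixed point in this sequence, and a binary outcome is recorded at a later fixed point. Answers lie in a finite set $\cX$, which is $\{0,1\}$ in our examples. A \emph{schedule} $A\subseteq[K]$ is the set of occasions on which a respondent is asked. For $x\in\cX^K$, we write $x_A$ for the subvector indexed by $A$.

Let $Y(t,A)$ be a respondent's potential outcome under treatment $t$ and schedule $A$. Let $M_j(t,A)$ be the answer she would give if asked on occasion $j$, having previously been asked according to $A$. We collect these answers in $M(t,A)\in\cX^K$.

\begin{assumption}[No Anticipation]\label{a:time}
$M_j(t,A)$ depends on $A$ only through $A\cap[j-1]$, and it does not depend on $t$ if occasion $j$ precedes treatment. $Y(t,A)$ does not depend on questions asked after the outcome.
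\end{assumption}

Each respondent has a true moderator $M^*\in\{0,1\}$ and unprimed outcomes $Y^*(t)=Y(t,\emptyset)$. We assume that $q=\Pr(M^*=1)$ lies in $(0,1)$. As in \citet{blackwell}, the targets are
\[
\tau(m)=\E[Y^*(1)-Y^*(0)\mid M^*=m],\qquad \delta=\tau(1)-\tau(0).
\]
It is convenient to write
\begin{equation}\label{eq:delta}
\delta=\E\bigl[h_q(M^*)\{Y^*(1)-Y^*(0)\}\bigr],\qquad h_q(m)=\frac mq-\frac{1-m}{1-q}.
\end{equation}

\begin{assumption}[Sampling and Design]\label{a:design}
The $n$ respondents are independent draws from the population. They are moved through the survey one step at a time, in any interleaved order. Every decision, including whether to ask and which treatment to give, is a function of the data collected so far and of a random seed independent of the respondents.
\end{assumption}

A \emph{design} is any such decision rule. The record of respondent $i$ consists of her treatment $T_i$, her schedule $A_i$, her answers $a_i$ on that schedule, and her outcome $Y_i$. The recorded responses equal the potential responses at $(T_i,A_i)$. We maintain both assumptions throughout. The three designs of \citet{blackwell} have $K=2$ and $|A_i|=1$.

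\section{Nonparametric Analysis of Arbitrary Designs}\label{sec:main}

We first characterize identification and apply the result to three settings. We then turn to sensitivity analysis and to statistical efficiency.

\subsection{A Necessary and Sufficient Condition}

A \emph{type} is a tuple $(m,R,J,I)$, where $m\in\{0,1\}$, $R\subseteq\cX^K$ is nonempty, $I,J\subseteq[K]$, and $J$ contains all occasions after the outcome. A respondent has this type in arm $t$ if $M^*=m$ and, for every $A$,
\[
M(t,A)\in R,\qquad Y(t,A)=Y(t,A\setminus J),\qquad M(t,A)=M(t,A\setminus I).
\]
Thus $R$ lists her possible answers. Questions in $J$ do not prime her outcome, and questions in $I$ do not \emph{anchor} her, that is, they do not alter her later answers. Other questions may have any effect consistent with these restrictions, including arbitrary interactions.

\begin{assumption}[Admissible Types]\label{a:types}
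For $t=0,1$, every respondent has in arm $t$ at least one type from a known list $\cT_t$.
\end{assumption}

A \emph{profile} is a type together with a table of answers $A\mapsto x(A)\in R$ such that $x(A)=x(A\setminus I)$ and $x_j(A)$ depends only on $A\cap[j-1]$. There are finitely many profiles. We require each list to contain both values of $m$. We also require the lists to be compatible: every profile for one arm can be matched to a profile for the other with the same $m$ and the same pre-treatment answers. Compatibility is automatic if $\cT_0=\cT_1$.

For each $S\subseteq[K]$, define a graph $G_t(S)$. Its vertices are the answer strings in $\cX^S$ and two further vertices, called terminal $0$ and terminal $1$. Each type $(m,R,J,I)\in\cT_t$ contributes edges according to the set $D=J\setminus S$.
\begin{itemize}
\item[(E1)] If $D=\emptyset$, join $x_S$ to terminal $m$ for every $x\in R$.
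\item[(E2)] If $D\neq\emptyset$ and $D\cap I=\emptyset$, join $x_S$ to $x'_S$ for all $x,x'\in R$ that agree on occasions $1,\ldots,\max D$.
\end{itemize}
If $D\cap I\ne\emptyset$, the type contributes no edges.

Given $h:\{0,1\}\to\mathbb R$, we call weights $c(A,a)$, indexed by $A\subseteq[K]$ and $a\in\cX^A$, \emph{valid for $h$} in arm $t$ if
\begin{equation}\label{eq:valid}
\sum_{A\subseteq[K]}c\bigl(A,x_A(A)\bigr)\,y(A)=h(m)\,y(\emptyset)
\end{equation}
for every profile of $\cT_t$ and every real function $y$ with $y(A)=y(A\setminus J)$. Each term on the left can be observed under some schedule. The right side pairs the true moderator with the unprimed outcome.

\begin{theorem}[Identification by Design]\label{thm:id}
Under Assumptions~\ref{a:time}--\ref{a:types}, the following are equivalent.
\begin{itemize}
\item[(a)] Some sequence of designs and estimators is consistent for $\delta$ in every admissible population.
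\item[(b)] For every $t$ and $S$, no path in $G_t(S)$ connects the two terminals.
\item[(c)] Valid weights exist in each arm for every $h$.
\end{itemize}
When these conditions hold, let $\phi_S(a)=1$ if $a$ is connected to terminal $1$ in $G_t(S)$, and let $\phi_S(a)=0$ otherwise. Then
\begin{equation}\label{eq:mobius}
c(A,a)=\sum_{S\subseteq A}(-1)^{|A\setminus S|}\,h\bigl(\phi_S(a_S)\bigr)
\end{equation}
is valid in arm $t$. Assigning the treatment and each question by independent coin flips identifies the joint distribution of $(M^*,Y^*(t))$ for each $t$.

When the conditions fail, there are two admissible populations, one with $\delta>0$ and one with $\delta<0$, that generate the same distribution of data under every design. They can be chosen so that $Y(t,A)\geq Y^*(t)$ always, and so that the share of respondents whose outcome depends on the schedule is as small as desired.
\end{theorem}

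The function $\phi_S$ guesses the moderator from the answers on $S$. The edges (E1) force the guess to be right for respondents whose harmless occasions all lie in $S$. For other respondents it may be wrong. The edges (E2) force it to be wrong in the same way whether or not a suitable harmless question outside $S$ is asked, and the alternating signs in \eqref{eq:mobius} then cancel the error. The theorem says that if this device fails, so does every other.

Without anchoring, that is, when $I=[K]$ for all types, only the edges (E1) occur. A path then exists exactly when one string is adjacent to both terminals, and condition (b) reduces to the following statement about each list:
\begin{equation}\label{eq:pair}
m\neq m'\quad\Longrightarrow\quad x_{J\cup J'}\neq x'_{J\cup J'}\quad\text{for all }x\in R,\ x'\in R'.
\end{equation}
Two respondents with different true moderators must answer differently on some occasion that is harmless for \emph{at least one} of them.

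The theorem also shows that a better design cannot rescue the assumptions of \citet{blackwell}. Under their moderator monotonicity, treated respondents with either value of $M^*$ may answer $1$ at the post-test, and only the post-test is known to be harmless. That answer is adjacent to both terminals in $G_1(\{2\})$. So no use of the two occasions determines the sign of $\delta$ in all populations, even with priming monotonicity and stability under control. Their bounds can still exclude zero for particular data.

\subsection{Repeated Measurement Design}\label{sec:repeat}

Let $K=2$, with occasion 1 before treatment and occasion 2 after the outcome. The pre-test answer is $M^*$. Fixing an arm and suppressing $t$, write $Y^{\rm p}$ for the outcome after a pre-test. Write $M$ and $M'$ for the post-test answer without and with a pre-test. A respondent is \emph{primed} if $Y^{\rm p}\neq Y^*$, \emph{shifted} if $M\neq M^*$, and \emph{anchored} if $M'\neq M$.

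\begin{assumption}[No Double Distortion]\label{a:repeat}
In each arm, no respondent is both primed and shifted, and no respondent is anchored.
\end{assumption}

This allows any share of respondents to be primed and all the others to be shifted. It corresponds to the types $(m,\{(m,0),(m,1)\},[2],[2])$ and $(m,\{(m,m)\},\{2\},[2])$, which satisfy \eqref{eq:pair}. The \emph{repeated measurement design} randomizes treatment and, independently, randomizes between the schedules $\{2\}$ and $\{1,2\}$.

\begin{proposition}[Identification by Asking Twice]\label{prop:repeat}
Under Assumption~\ref{a:repeat} and the repeated measurement design, for every $h$,
\[
\begin{aligned}
\E[h(M^*)Y^*(t)]={}&\E[h(a_{i2})Y_i\mid T_i=t,A_i=\{2\}]\\
&+\E[\{h(a_{i1})-h(a_{i2})\}Y_i\mid T_i=t,A_i=\{1,2\}].
\end{aligned}
\]
\end{proposition}

The restriction on anchoring cannot be dropped. If unprimed respondents may be anchored, rule (E2) joins the two answers in $G_t(\{2\})$ and connects the terminals. Section~\ref{sec:sens} measures the resulting bias.

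\subsection{Random Stopping Design}\label{sec:panel}

Now let the $K\geq2$ occasions be waves of a panel, all before treatment. An early wave is unlikely to prime, but the attitude may change after it. A late wave has the opposite problem. We allow the right compromise to differ from person to person.

\begin{assumption}[Individual Safe Wave]\label{a:panel}
In each arm, every respondent has a wave $j$ such that questions at waves $1,\ldots,j$ do not affect her outcome and her answers at waves $j,\ldots,K$ equal $M^*$ under every schedule.
\end{assumption}

The types are $(m,\{x:x_j=\cdots=x_K=m\},[j],\emptyset)$. Answers before the safe wave are unrestricted and may be anchored.

The \emph{random stopping design} randomizes treatment and independently draws $\rho_i\in\{0,\ldots,K-1\}$ with probabilities $p_0,\ldots,p_{K-1}$. The respondent is asked at wave 1 and at each later wave until her answer has changed $\rho_i$ times. She is then not asked again. If $\rho_i=0$, set $W_i=h(a_{i1})$. If $\rho_i\geq1$ and the $\rho_i$th change occurs at wave $j$, set $W_i=h(a_{ij})-h(a_{i,j-1})$. If that change never occurs, set $W_i=0$.

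\begin{proposition}[Identification from Earlier Waves]\label{prop:panel}
Under Assumption~\ref{a:panel} and the random stopping design with all $p_r>0$,
\[
\E[h(M^*)Y^*(t)]=\E[W_iY_i/p_{\rho_i}\mid T_i=t].
\]
\end{proposition}

\subsection{Designs without a Trusted Occasion}

Both settings above contain one occasion that is accurate for everyone and another that is harmless for everyone. Neither is needed.

\begin{proposition}[Error Correction]\label{prop:code}
Let all $K$ occasions precede the outcome. Suppose only that, for each respondent and arm, the outcome depends on the questions at no more than $d<K$ occasions, and every vector $M(t,A)$ has at most $e$ entries different from $M^*$. Then some design identifies $\delta$ if and only if
\[
K\geq 2e+d+1.
\]
\end{proposition}

This is the condition for a repetition code to correct $e$ errors and $d$ erasures. A priming occasion costs only as much as an erasure, although the experimenter is never told which occasion it is.

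\subsection{Sensitivity Analysis}\label{sec:sens}

Assumptions~\ref{a:repeat} and~\ref{a:panel} will rarely hold exactly. We next determine how well any design can do when they fail. In this subsection and the next, $q$ is fixed and known. We say that a class of populations has \emph{irreducible bias} $B$ if, for a constant $C$ and all $n$,
\[
B\ \leq\ \inf_{\text{design},\ \widehat\delta}\ \sup_{\text{population}}\ \E|\widehat\delta-\delta|\ \leq\ B+Cn^{-1/2}.
\]

\begin{theorem}[Irreducible Bias]\label{thm:bias}
In the two-occasion setting, consider all populations in which, in each arm, at most a share $\theta$ is primed, at most $\gamma$ is shifted, at most $\kappa$ is both primed and shifted, and at most $\alpha$ is anchored.
\begin{itemize}
\item[(a)] Over all designs, the irreducible bias is
\[
\frac{\min\{\theta,\ \gamma,\ 2\kappa+\alpha,\ q,\ 1-q\}}{q(1-q)}.
\]
\item[(b)] Over designs that ask each respondent at most once, it is
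\[
\frac{\min\{\theta,\ \gamma,\ q,\ 1-q\}}{q(1-q)},
\]
whatever the values of $\kappa$ and $\alpha$.
\end{itemize}
In the panel setting, consider all populations in which wave 1 never affects the outcome, the answer at wave $K$ always equals $M^*$, and, in each arm,
\[
\sum_{j=2}^K\Pr\{M_j(t,[K])\neq M_{j-1}(t,[K]),\ Y(t,[j])\neq Y^*(t)\}\leq\kappa.
\]
\begin{itemize}
\item[(c)] Over all designs, the irreducible bias is $\min\{2\kappa,q,1-q\}/\{q(1-q)\}$.
\end{itemize}
\end{theorem}

Part (b) gives the limit of what can be gained by optimizing randomized placement. No allocation, fixed or adaptive, can exploit the fact that the two distortions affect different people. Part (a) shows that asking twice lowers the irreducible bias exactly when $2\kappa+\alpha<\min\{\theta,\gamma,q,1-q\}$. In that case the repeated measurement design attains the minimum. For example, if priming and shifting are independent and there is no anchoring, the numerator is at most $2\theta\gamma$.

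\subsection{Statistical Inference and Optimal Design}\label{sec:var}

We finally determine how many respondents identification costs. A \emph{policy} is a randomized rule that chooses a respondent's questions using only her earlier answers. We describe it by $\pi(A,a)$, the probability that it asks exactly on $A$ when it receives the answers $a$. The set $\Pi$ of policies is the convex hull of the finitely many deterministic rules. Let $\Pi^\circ$ be the set of policies with all entries positive. It contains the policy that flips a coin at each occasion.

Suppose that $\cT_0=\cT_1$ and that $c$ is valid for $h_q$. If treatment is assigned by a fair coin and questions by $\pi\in\Pi^\circ$, then
\begin{equation}\label{eq:est}
\widehat\delta=\frac1n\sum_{i=1}^n(2T_i-1)(2Y_i-1)\frac{c(A_i,a_i)}{\pi(A_i,a_i)}
\end{equation}
is unbiased. It is an average of bounded, independent and identically distributed terms, so ordinary standard errors apply.

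Let $\cN$ be a compact convex set of distributions on profiles. We require that each member give probability $q$ to $m=1$ and that at least one have full support. The set may contain all such distributions, or it may express knowledge about how often answers change. For $\nu\in\cN$, write $\nu(A,a)=\nu\{x_A(A)=a\}$. Let $\mathcal R_n$ be the minimax mean squared error for $\delta$, over all designs and estimators, when the distribution of profiles in each arm lies in $\cN$.

\begin{theorem}[Minimax Variance over All Designs]\label{thm:var}
Suppose that $\cT_0=\cT_1$ satisfies the conditions of Theorem~\ref{thm:id}. Then $\mathcal R_n\leq V/n$ for every $n$, and $n\mathcal R_n\to V$, where $V$ is the value of the convex program
\begin{equation}\label{eq:V}
V=\inf_{c\text{ valid for }h_q,\ \pi\in\Pi^\circ}\ \max_{\nu\in\cN}\ \sum_{A,a}\nu(A,a)\frac{c(A,a)^2}{\pi(A,a)}.
\end{equation}
\end{theorem}

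Thus nonlinear estimators, adaptive treatment assignment, and learning across respondents do not improve the leading term of the worst-case error. In our two main settings, the optimal design has a closed form.

\begin{proposition}[Optimal Allocation]\label{prop:opt}
Let $q=1/2$.
\begin{itemize}
\item[(a)] Suppose that Assumption~\ref{a:panel} holds. Suppose also that at most a share $\gamma_r$ of respondents would change their answer $r$ or more times if asked at every wave, where $1\geq\gamma_1\geq\cdots\geq\gamma_{K-1}\geq0$. Then the minimax mean squared error is $\{4+o(1)\}\Lambda^2/n$, where
\[
\Lambda=1+2\sum_{r=1}^{K-1}\sqrt{\gamma_r}.
\]
The random stopping design with $p_0=1/\Lambda$ and $p_r=2\sqrt{\gamma_r}/\Lambda$ attains this value.
\item[(b)] Suppose that Assumption~\ref{a:repeat} holds and at most a share $\gamma\leq 1$ is shifted in each arm. Then the same formula holds with $\Lambda=1+2\sqrt\gamma$. The repeated measurement design attains it by pre-testing with probability $2\sqrt\gamma/\Lambda$.
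\end{itemize}
\end{proposition}

An ideal experiment that revealed $M^*$ without asking would have minimax error $\{4+o(1)\}/n$. Removing both biases therefore multiplies the required sample size by $\Lambda^2$. This factor depends on how often answers change. It does not depend on how many respondents are primed.

\section{Numerical Example}\label{sec:numbers}

The study in Section~\ref{sec:example} randomized the placement of a single measurement, so our estimators cannot be applied to it. We use it only to choose magnitudes. In their analysis of that study, \citet{blackwell} consider a shifted share of $0.12$ and a primed share of at most $0.25$. Table~\ref{tab:num} evaluates Theorem~\ref{thm:bias} at these values for a hypothetical moderator with $q=1/2$.

\begin{table}[ht]
\centering
\begin{tabular}{llc}
\toprule
Questions per respondent & Overlap and anchoring & Irreducible bias for $\delta$\\
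\midrule
At most one & Any & 0.48\\
Up to two & $2\kappa+\alpha\geq0.12$ & 0.48\\
Up to two & $\kappa=0.03$, $\alpha=0.02$ & 0.32\\
Up to two & $\kappa=0.03$, $\alpha=0$ & 0.24\\
Up to two & $\kappa=\alpha=0$ & 0\\
\bottomrule
\end{tabular}
\caption{Irreducible bias when $\theta=0.25$, $\gamma=0.12$, and $q=1/2$. The value $\kappa=0.03$ corresponds to independent priming and shifting.}
\label{tab:num}
\end{table}

For the last row, Proposition~\ref{prop:opt}, which makes no use of the bound on $\theta$, recommends pre-testing 41\% of respondents. That design needs about 2.9 times the sample of an ideal experiment. In a three-wave panel with $\gamma_1=0.10$ and $\gamma_2=0.01$, the optimal stopping probabilities are about $(0.546,0.345,0.109)$ and the factor is 3.4.

\section{Concluding Remarks}\label{sec:end}

Researchers do not always have to choose between priming bias and post-treatment bias. Theorem~\ref{thm:id} says exactly which lists of response types allow a design to remove both, and Theorems~\ref{thm:bias} and~\ref{thm:var} give the remaining bias and the cost in sample size. The results suggest that empirical work should examine whether the \emph{same people} are primed and shifted, and how strongly a first answer anchors a second.

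The identifying assumptions remain substantive. Respondents with weak attitudes may be prone to both distortions, and a desire to appear consistent may make anchoring common within one survey. Our optimality statements concern the worst case, and we do not model attrition. The criterion also does not cover distributional assumptions such as conditional independence of errors. Combining such assumptions with response types is an open problem.

\appendix
\section{Proofs}

\subsection{What a design can observe}

For a population, let $p(t,A,a,y)=\Pr\{M_A(t,A)=a,\ Y(t,A)=y\}$.

\begin{lemma}\label{lem:factor}
Under any design, and conditional on the seed, a transcript of the experiment has probability $\prod_ip(T_i,A_i,a_i,Y_i)$ if its decisions follow the design, and probability zero otherwise.
\end{lemma}

\begin{proof}
Fix the seed and a transcript whose decisions follow the design. By Assumption~\ref{a:time}, the response at each step depends only on decisions already made for that respondent. Induction on the steps shows that the transcript occurs exactly when each respondent's potential responses at $(T_i,A_i)$ equal those recorded. These events are independent across respondents.
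\end{proof}

Populations with the same $p$ are therefore indistinguishable. For designs that ask at most once, agreement on schedules with $|A|\leq1$ suffices.

We use the following notation twice. Let $\nu$ be a distribution on profiles $u$. A \emph{direction} $b$ assigns to each profile a real function $b_u$ with $b_u(A)=b_u(A\setminus J)$, where $J$ is the harmless set of $u$. Directions form a finite-dimensional vector space. Let $\|b\|=\max_{u,A}|b_u(A)|$, and define the linear functionals
\[
L_{A,a}(b)=\E_\nu[\one\{x_A(A)=a\}\,b_u(A)],\qquad \ell(b)=\E_\nu[h_q(m)\,b_u(\emptyset)].
\]
If $\nu$ has full support, then considering directions supported on a single profile shows that
\begin{equation}\label{eq:span}
c\text{ is valid for }h_q\quad\Longleftrightarrow\quad \ell=\sum_{A,a}c(A,a)L_{A,a}.
\end{equation}

\subsection{The identification criterion}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
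\emph{Step 1: (b) implies (c).} Fix an arm, a profile of type $(m,R,J,I)$, and a function $y$ with $y(A)=y(A\setminus J)$. With the weights \eqref{eq:mobius}, the left side of \eqref{eq:valid} is
\[
\sum_{S\subseteq[K]}\ \sum_{A\supseteq S}(-1)^{|A\setminus S|}\,h\bigl(\phi_S(x_S(A))\bigr)\,y(A).
\]
First take $S$ with $D=J\setminus S\neq\emptyset$. Choose $k\in D\cap I$ if possible, and otherwise let $k=\max D$. Pair each $A\supseteq S$ not containing $k$ with $A\cup\{k\}$. The two schedules have the same $y$ because $k\in J$. If $k\in I$, they have the same answers. Otherwise their answer vectors lie in $R$ and agree on $[k]$ by no anticipation, so their restrictions to $S$ are joined by (E2). In either case $\phi_S$ takes the same value. The signs are opposite, so the inner sum is zero.

For $S\supseteq J$, rule (E1) and condition (b) give $\phi_S(x_S(A))=m$. The total is therefore
\[
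h(m)\sum_{A\supseteq J}y(A)\sum_{J\subseteq S\subseteq A}(-1)^{|A\setminus S|}=h(m)y(J)=h(m)y(\emptyset).
\]

\emph{Step 2: (c) implies (a).} Assign treatment and questions by fair coins, and let $c$ be valid for $h$ in arm $t$. By \eqref{eq:valid}, the bounded variable $2^{K+1}\one\{T_i=t\}c(A_i,a_i)\one\{Y_i=v\}$ has mean $\E[h(M^*)\one\{Y^*(t)=v\}]$. Taking $h$ to be an indicator, sample averages consistently estimate the joint distribution of $(M^*,Y^*(t))$. Since $0<q<1$, they consistently estimate $\delta$.

\emph{Step 3: if $c$ is valid in arm $t$ for some $h$ with $h(0)\neq h(1)$, then the terminals are disconnected in every $G_t(S)$.} Define
\[
f_S(a)=\sum_{A\subseteq S}c(A,a_A),\qquad a\in\cX^S,
\]
and give terminal $m$ the value $h(m)$. It suffices to show that the two ends of every edge have the same value.

For an edge (E1), we have $J\subseteq S$ and $x\in R$. Apply \eqref{eq:valid} to the constant answer table $x$ and to $y(A)=\one\{A\subseteq S\}$. This gives $f_S(x_S)=h(m)$.

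For the edges (E2), use downward induction on $|S|$. There are none when $S=[K]$. Let $D=J\setminus S$ be nonempty and disjoint from $I$, let $k=\max D$, and let $x,x'\in R$ agree on $[k]$. Consider the answer table equal to $x'$ when $D\subseteq A$ and to $x$ otherwise. It does not depend on $A\cap I$. Its first $k$ coordinates are constant and the others depend only on $A\cap[k]$. It therefore defines a profile of the same type.

Apply \eqref{eq:valid} to this table and to the constant table $x$, both with $y(A)=\one\{A\subseteq S\cup D\}$. This $y$ is allowed because $J\subseteq S\cup D$. Subtracting and then using inclusion--exclusion gives
\[
0=\sum_{D\subseteq A\subseteq S\cup D}\{c(A,x'_A)-c(A,x_A)\}
=\sum_{E\subseteq D}(-1)^{|D\setminus E|}\{f_{S\cup E}(x'_{S\cup E})-f_{S\cup E}(x_{S\cup E})\}.
\]
The term with $E=D$ is zero by the case (E1). If $E$ is a nonempty proper subset of $D$, then $D\setminus E$ is nonempty, is disjoint from $I$, and has maximum at most $k$. The two strings are thus joined by (E2) in $G_t(S\cup E)$, and the term is zero by induction. Only $E=\emptyset$ remains, so $f_S(x'_S)=f_S(x_S)$.

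\emph{Step 4: if (b) fails, the sign of $\delta$ is not identified.} Suppose that (b) fails in arm $t$. Choose $\nu$ with full support on the profiles of $\cT_t$, and let $q=\nu\{m=1\}\in(0,1)$. By Step 3, no weights are valid for $h_q$. By \eqref{eq:span}, $\ell$ is not in the span of the $L_{A,a}$. Hence there is a direction $b$ with $\ell(b)=1$ and $L_{A,a}(b)=0$ for all $(A,a)$.

Fix $0<\epsilon\leq1/4$ and $s$ with $|s|\,\|b\|\leq\epsilon/2$. Draw a profile $u\sim\nu$ for arm $t$, and an independent $\xi$ uniform on $[0,1]$. Set
\[
Y(t,A)=\one\bigl\{\xi\leq\tfrac12+\epsilon\one\{A\not\subseteq J\}+s\,b_u(A)\bigr\}.
\]
In the other arm, use a compatible profile and set all outcomes to zero. This population is admissible. It satisfies $Y(t,A)\geq Y^*(t)$. All thresholds lie in an interval of length $2\epsilon$, so the outcome depends on the schedule with probability at most $2\epsilon$.

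The derivative of $p(t,A,a,1)$ in $s$ is $L_{A,a}(b)=0$, and the distribution of answers does not involve $s$. By Lemma~\ref{lem:factor}, the distribution of the data does not depend on $s$ under any design. Yet \eqref{eq:delta} and $\E h_q(M^*)=0$ give $\delta=(2t-1)s$. Taking $s$ and $-s$ proves the last claim of the theorem and shows that (a) implies (b).
\end{proof}

\subsection{Identification in the three settings}

\begin{proof}[Proof of Proposition~\ref{prop:repeat}]
Expanding both sides verifies that, for any respondent and any numerical coding of the outcome,
\begin{equation}\label{eq:id2}
\begin{aligned}
&h(M)Y^*+\{h(M^*)-h(M')\}Y^{\rm p}-h(M^*)Y^*\\
&\qquad=\{h(M)-h(M^*)\}(Y^*-Y^{\rm p})+\{h(M)-h(M')\}Y^{\rm p}.
\end{aligned}
\end{equation}
The right side is zero under Assumption~\ref{a:repeat}. Take expectations and use randomization.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:panel}]
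Suppress $t$ and write $x_j=M_j(t,[K])$. By no anticipation, the answers under the schedule $[j]$ are $x_1,\ldots,x_j$. Let $\Delta_1=h(x_1)$ and $\Delta_j=h(x_j)-h(x_{j-1})$ for $j\geq2$. Whenever $x_K=M^*$, we have $\sum_j\Delta_j=h(M^*)$, so
\begin{equation}\label{eq:idK}
\sum_{j=1}^K\Delta_jY([j])-h(M^*)Y^*=\sum_{j=1}^K\Delta_j\{Y([j])-Y^*\}.
\end{equation}
On the right, the second factor is zero up to and including the safe wave, and the first factor is zero after it. Finally, averaging $W_iY_i/p_{\rho_i}$ over $\rho_i$ gives $\sum_j\Delta_jY([j])$, because every nonzero term with $j\geq2$ corresponds to exactly one change of answer.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:code}]
The types have $I=\emptyset$, any $J$ of size $K-d$, and $R$ equal to the Hamming ball of radius $e$ around $(m,\ldots,m)$. If $|S|<K-d$, the terminals have no edges. If $|S|\geq K-d$, the neighbors of terminal $m$ form the ball of radius $e$ around the constant string $m$ in $\{0,1\}^S$. Every edge (E2) joins two neighbors of the same terminal. A path therefore exists exactly when the two balls meet, that is, when $|S|\leq2e$. Condition (b) of Theorem~\ref{thm:id} is thus equivalent to $K-d>2e$.
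\end{proof}

\subsection{Irreducible bias}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Let $h=h_q$ and $g=h(1)-h(0)=1/\{q(1-q)\}$. In this proof, recode all outcomes as $\pm1$, so that $\delta=\frac12\E[h(M^*)\{Y^*(1)-Y^*(0)\}]$.

\emph{Upper bounds.} It suffices to approximate $\E[h(M^*)Y^*]$ within $B$ in each arm by a sum of means of bounded observable variables. Randomizing treatment and the required schedules then estimates that sum with error $O(n^{-1/2})$, uniformly over populations. With $\bar h=\{h(0)+h(1)\}/2$, we use the following statistics.
\begin{center}
\begin{tabular}{lll}
\toprule
Statistic & Schedules & Bound on bias\\
\midrule
$\{h(M^*)-\bar h\}Y^{\rm p}+\bar hY^*$ & $\{1\},\{2\}$ & $g\theta$\\
$h(M)Y^*$ & $\{2\}$ & $g\gamma$\\
$h(0)Y^*$ & $\{2\}$ & $gq$\\
$h(1)Y^*$ & $\{2\}$ & $g(1-q)$\\
$h(M)Y^*+\{h(M^*)-h(M')\}Y^{\rm p}$ & $\{2\},\{1,2\}$ & $g(2\kappa+\alpha)$\\
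\bottomrule
\end{tabular}
\end{center}
Each of the first four differs from $h(M^*)Y^*$ by at most $g$, and only on an event with probability at most $\theta$, $\gamma$, $q$, or $1-q$, respectively. The last bound follows from \eqref{eq:id2}. Choosing the best row gives the upper bound in (a), and choosing among the first four gives (b). For (c), identity \eqref{eq:idK} bounds the bias of $\sum_j\Delta_jY([j])$ by $2g\kappa$. The third and fourth statistics remain available under the empty schedule.

\emph{Lower bounds.} Call a population \emph{silent} on a schedule if, in each arm, the outcome is a fair sign independent of the recorded answers. Mixtures of silent populations are silent. Negating all outcomes in a silent population leaves $p$ unchanged on that schedule. It also preserves $q$ and all the shares in the theorem, and it negates $\delta$. If a population is silent on all permitted schedules, Lemma~\ref{lem:factor} and the inequality $|\widehat\delta-\delta|+|\widehat\delta+\delta|\geq2|\delta|$ therefore give the lower bound $|\delta|$.

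We build such populations from three blocks. Code the moderator and answers as signs too. In each block, $M^*=\sigma$ is a fair sign and $Y^*(1)=\sigma$. The control arm has the same answers and the negated outcomes. The treated responses are as follows, where $\sigma,\varepsilon,\varepsilon'$ are independent fair signs.
\begin{center}
\begin{tabular}{cccccccc}
\toprule
Block & $M$ & $M'$ & $Y^{\rm p}$ & Primed & Shifted & Both & Anchored\\
\midrule
1 & $\varepsilon\sigma$ & $\varepsilon\sigma$ & $\varepsilon'\sigma$ & $1/2$ & $1/2$ & $1/4$ & $0$\\
2 & $\varepsilon\sigma$ & $\sigma$ & $-\varepsilon\sigma$ & $1/2$ & $1/2$ & $0$ & $1/2$\\
3 & $\varepsilon\sigma$ & $\varepsilon\sigma$ & $-\varepsilon\sigma$ & $1/2$ & $1/2$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
In every block, $Y^*$ is independent of $M$ and $Y^{\rm p}$ is independent of $M^*$. All three are thus silent when $|A|\leq1$. In blocks 1 and 2, $Y^{\rm p}$ is independent of $(M^*,M')$, so these blocks are silent on every schedule.

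Let $z$ be the numerator of the claimed bias. We give total mass $2z$ to the blocks. The remaining respondents have a true moderator of one with mass $q-z$, and of zero with mass $1-q-z$, in the original coding. They always answer accurately, and their outcome is an independent fair sign that does not depend on treatment or schedule. They are silent and contribute nothing to $\delta$. The mixture has the required $q$, and $\delta=z\{h(1)-h(0)\}=gz$.

For (a), write $z=2\kappa'+\alpha'$ with $0\leq\kappa'\leq\kappa$ and $0\leq\alpha'\leq\alpha$. Give mass $4\kappa'$ to block 1 and $2\alpha'$ to block 2. The four shares are $(z,z,\kappa',\alpha')$, as permitted. For (b), give mass $2z$ to block 3, which yields the shares $(z,z,0,0)$.

For (c), use one block of mass $2z$ in which the answers are $\varepsilon\sigma$ at waves $1,\ldots,K-1$ and $\sigma$ at wave $K$. Its treated outcome is $\sigma$ if $K\notin A$ and $\varepsilon'\sigma$ if $K\in A$. This block is silent on every schedule. The sum constrained in the theorem equals $2z/4\leq\kappa$.
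\end{proof}

\subsection{Minimax variance}

Fix $\nu$ with $\nu\{m=1\}=q$ and a direction $b$. Let $\beta(A,a)=L_{A,a}(b)/\nu(A,a)$, with $0/0=0$. This is the conditional mean of $b_u(A)$ given the recorded answers. Define
\[
F_\pi(b)=\sum_{A,a}\pi(A,a)\nu(A,a)\beta(A,a)^2,\qquad F(b)=\max_{\pi\in\Pi}F_\pi(b).
\]

\begin{lemma}\label{lem:info}
For any class containing all populations whose profiles have distribution $\nu$ in both arms, the minimax mean squared error satisfies $\liminf_n n\mathcal R_n\geq2\ell(b)-F(b)$.
\end{lemma}

\begin{proof}
Fix $s_0>0$ with $s_0\|b\|<1$. For $|s|\leq s_0$, draw $u\sim\nu$ and use it in both arms. With an independent uniform $\xi$, set
\[
Y(t,A)=\one\bigl\{\xi\leq\tfrac12+\tfrac12(2t-1)s\,b_u(A)\bigr\}.
\]
Then $\delta=s\ell(b)$ and
\[
p_s(t,A,a,y)=\tfrac12\nu(A,a)\{1+s(2t-1)(2y-1)\beta(A,a)\}.
\]
Consider any design. By Lemma~\ref{lem:factor}, the score for $s$ is $\sum_iU_i$, where $U_i=\partial_s\log p_s(T_i,A_i,a_i,Y_i)$. Each $U_i$ is the sum of the conditional scores of respondent $i$'s successive responses, given her earlier ones. Because respondents are independent, each such conditional score has mean zero given the seed and the entire preceding transcript. Different respondents respond at different steps, so the $U_i$ are uncorrelated.

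From the standpoint of respondent $i$, the seed and the potential responses of all other respondents form an independent randomization device. Her record therefore has probability $w(t,A,a,y)\,p_s(t,A,a,y)$, where $w$ is the probability that the design would choose $(t,A)$ for her if supplied with the responses $(a,y)$. The function $w$ may depend on $i$ and $s$. For each fixed $y$, the array $\sum_tw(t,\cdot,\cdot,y)$ is a policy: run the design, supply the outcome $y$, and treat the choice of $t$ as internal randomization. Hence
\[
\E U_i^2=\frac12\sum_y\sum_{t,A,a}\frac{w(t,A,a,y)\,\nu(A,a)\beta(A,a)^2}{1+s(2t-1)(2y-1)\beta(A,a)}\leq\frac{F(b)}{1-s_0\|b\|}.
\]

Give $s$ the prior density $s_0^{-1}\cos^2(\lambda s)$ on $[-s_0,s_0]$, where $\lambda s_0$ is the first positive zero of the cosine. This density vanishes at the endpoints and has finite Fisher information $C$. Given the seed, the likelihood is a polynomial in $s$ on a finite sample space. The van Trees inequality \citep{gill} states that the Bayes mean squared error for $s\ell(b)$ is at least $\ell(b)^2$ divided by the sum of $C$ and the average Fisher information of the data. Thus
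\[
\mathcal R_n\geq\frac{\ell(b)^2}{nF(b)/(1-s_0\|b\|)+C}.
\]
If $F(b)>0$, let $n\to\infty$ and then $s_0\to0$, and use $\ell^2/F\geq2\ell-F$. If $F(b)=0$, then either $\ell(b)=0$ or $n\mathcal R_n\to\infty$, and the claim again holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
By no anticipation, a policy gives a respondent with answer table $x$ the schedule $A$ with probability $\pi(A,x_A(A))$. By \eqref{eq:valid} and \eqref{eq:delta}, each summand of \eqref{eq:est} has mean $\delta$. Its second moment is the average over the two arms of the sum in \eqref{eq:V}. This proves $\mathcal R_n\leq V/n$.

For the lower bound we use the minimax theorem of \citet{sion}: for a continuous convex--concave function on a product of convex sets, one of which is compact, the infimum and supremum can be interchanged. The objective in \eqref{eq:V} is convex in $(c,\pi)$ and linear in $\nu$. So $V=\sup_{\nu\in\cN}H(\nu)$, where $H(\nu)$ is the infimum of the objective over $(c,\pi)$. Let $\nu^\circ\in\cN$ have full support. Since the objective is nonnegative, $H((1-\epsilon)\nu+\epsilon\nu^\circ)\geq(1-\epsilon)H(\nu)$. We may therefore restrict the supremum to $\nu$ with full support.

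Fix such a $\nu$ and $\pi\in\Pi^\circ$. Use the inner product with weights $\pi(A,a)\nu(A,a)$ on the pairs with $\nu(A,a)>0$; other pairs never occur. Put $f=c/\pi$. By \eqref{eq:span}, validity says that $\langle f,\beta\rangle=\ell(b)$ for every $b$, and the objective is $\langle f,f\rangle$. The minimizer is the orthogonal projection $f^*$ of any valid $f$ onto the linear space of all arrays $\beta$. Therefore
\[
\min_c\sum_{A,a}\nu\,\frac{c^2}{\pi}=\langle f^*,f^*\rangle=\sup_b\{2\ell(b)-F_\pi(b)\}.
\]
Denote the right side by $\Gamma(\pi)$, now for all $\pi\in\Pi$. For $\pi^\circ\in\Pi^\circ$, we have $F_{(1-\epsilon)\pi+\epsilon\pi^\circ}\geq(1-\epsilon)F_\pi$. Rescaling $b$ gives $\Gamma((1-\epsilon)\pi+\epsilon\pi^\circ)\leq\Gamma(\pi)/(1-\epsilon)$. So $\Gamma$ has the same infimum over $\Pi^\circ$ as over the compact set $\Pi$. The function $2\ell(b)-F_\pi(b)$ is affine in $\pi$ and concave in $b$. A second use of the minimax theorem gives
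\[
H(\nu)=\inf_{\pi\in\Pi}\sup_b\{2\ell(b)-F_\pi(b)\}=\sup_b\{2\ell(b)-F(b)\}.
\]
By Lemma~\ref{lem:info}, $\liminf_n n\mathcal R_n\geq H(\nu)$. Taking the supremum over $\nu$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Here $h_q$ takes the values $\pm2$.

\emph{Upper bounds.} For (a), assign treatment by a fair coin and average $(2T_i-1)(2Y_i-1)W_i/p_{\rho_i}$. This is unbiased by \eqref{eq:idK}. If $p_r=0$, then an $r$th change has probability zero and no term is lost. The second moment is at most
\[
\frac4{p_0}+\sum_{r\geq1:\,\gamma_r>0}\frac{16\gamma_r}{p_r}=4\Lambda+8\Lambda\sum_{r\geq1}\sqrt{\gamma_r}=4\Lambda^2.
\]
For (b), the weights in Proposition~\ref{prop:repeat} have magnitude $2$ without a pre-test. With a pre-test, they have magnitude $4$ for shifted respondents and are zero otherwise. The same calculation applies.

\emph{Lower bound in (a).} Put $\gamma_0=1$ and $\gamma_K=0$. Replacing $\gamma_r$ by $(1-\epsilon)^r\gamma_r$ shrinks the class, and we can let $\epsilon\to0$ at the end. We may thus assume that $\gamma_r>\gamma_{r+1}$ whenever $\gamma_r>0$.

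Code answers and the moderator as signs. Draw a fair sign $\sigma$ and an independent $N\in\{0,\ldots,K-1\}$ with $\Pr(N\geq r)=\gamma_r$. Under every schedule, let $x_j=\sigma(-1)^{\min\{j-1,N\}}$. Let $M^*=\sigma(-1)^N$ and $J=[N+1]$. These profiles satisfy Assumption~\ref{a:panel} and have exactly $N$ changes. Define
\[
b_u(A)=\sigma(-1)^N\,\frac{\sqrt{\gamma_N}+\sqrt{\gamma_{N+1}}}{\gamma_N-\gamma_{N+1}}\ \one\{A\subseteq J\}.
\]
Then $\ell(b)=2\sum_{r=0}^{K-1}(\sqrt{\gamma_r}+\sqrt{\gamma_{r+1}})=2\Lambda$.

We claim that $F(b)\leq1$. The empty schedule contributes zero by symmetry in $\sigma$. Let $\max A=r+1$, so that $b_u(A)=0$ unless $N\geq r$. If $\gamma_r=0$, this schedule also contributes zero. Otherwise, the answers $x_1,\ldots,x_{r+1}$ reveal exactly $\sigma$ and $\min\{N,r\}$, and the alternating sum over $N\geq r$ telescopes:
\[
\E[b_u(A)\mid x_1,\ldots,x_{r+1}]=\frac{\sigma(-1)^r}{\sqrt{\gamma_r}}\one\{N\geq r\}.
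\]
On the event $N\geq r$, these answers agree with the fixed string $v^\sigma=(\sigma,-\sigma,\sigma,\ldots)$. By Jensen's inequality, the contribution of $A$ to $F_\pi(b)$ is at most
\[
\gamma_r^{-1}\,\E[\pi(A,x_A)\one\{N\geq r\}]=\E\,\pi(A,v^\sigma_A).
\]
For any fixed string $v$, we have $\sum_A\pi(A,v_A)=1$. This proves the claim. Lemma~\ref{lem:info}, applied to the direction $2\Lambda b$, gives $\liminf_n n\mathcal R_n\geq8\Lambda^2-4\Lambda^2=4\Lambda^2$.

\emph{Lower bound in (b).} Use the same $\sigma$, $N$, and formula for $b$, with $K=2$ and $\gamma_1=\gamma$. Now set $x_1=M^*=\sigma(-1)^N$ and $x_2=\sigma$ under every schedule. Let $J=\{2\}$ if $N=0$ and $J=\{1,2\}$ if $N=1$. Assumption~\ref{a:repeat} holds, and again $\ell(b)=2\Lambda$.

A policy pre-tests with some probability $w$ that does not depend on any answer. If $1\notin A$, then $\E[b_u(A)\mid x_2]=\sigma$, so these schedules together contribute at most $1-w$ to $F_\pi(b)$. If $1\in A$, then $b_u(A)^2=\one\{N=1\}/\gamma$, or zero if $\gamma=0$, so these schedules contribute at most $w$. Thus $F(b)\leq1$, and the conclusion follows as in (a).
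\end{proof}

\end{document}
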